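# The Approximability of Optimal Temporal Logic Control Synthesis for Multi-Robot Rendezvous Tasks in Undirected Workspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close to optimal a polynomial-time control synthesis algorithm can come for large-scale multi-robot systems with rendezvous tasks. These are linear temporal logic tasks, such as intermittent connectivity, in which overlapping teams must meet at regions selected by the planner. We assume that the robots move on a common undirected graph with $W$ regions, that waiting is free, and that the prefix and suffix of a plan enter its cost with fixed positive weights. We give a sampling-based algorithm with expected polynomial running time and expected approximation ratio $2^{O(\sqrt{\log W})}\log(2\Delta)$, where $\Delta$ is the largest number of teams containing one robot. The ratio does not depend on the number of robots. We also prove that, for a constant $c>0$ and every large enough $W$, the ratio $2^{c\sqrt{\log W}}$ is NP-hard to achieve, even for identical robots on a fixed tree with $\Delta\le W$. Thus, when $\Delta$ is polynomial in $W$, the approximation threshold is $2^{\Theta(\sqrt{\log W})}$ unless NP = RP. Finally, if each of $M$ subtasks may split its team between two regions, even the ratio $M^{1-\epsilon}$ is NP-hard to achieve.

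## I. Introduction

Optimal plans for a robot team under a global Linear Temporal Logic (LTL) task can be found by searching the product of the robots' transition systems with a Büchi automaton [1]. This product grows exponentially with the number $N$ of robots. Later methods reduce it [2] or explore it by sampling [3], [4]. The algorithm STyLuS* of Kantaros and Zavlanos [5] uses the automaton to bias its samples, and finds feasible plans in products with $10^{800}$ states.

STyLuS* is asymptotically optimal and converges exponentially fast. However, the lower bounds on its sampling probabilities in [5] are exponentially small in $N$, and its largest experiments stop at the first feasible plan. This leaves open the question behind that line of work: what plan quality can be guaranteed in polynomial time when both the team and the task are large?

We answer this question for two kinds of tasks described in [5, Sec. V]. Throughout, the robots share an undirected workspace with $W$ regions, they wait for free, and the prefix and suffix costs have fixed positive weights.

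The first kind is intermittent connectivity, where $M$ overlapping teams must each meet infinitely often at one of their permitted regions. Minimizing travel for this task was posed in [6], [7], and we know of no approximation ratio for the methods given there. Let each robot belong to at most $\Delta$ teams. We give a randomized algorithm with expected ratio $2^{O(\sqrt{\log W})}\log(2\Delta)$ for any number of robots, and we show that the ratio $2^{c\sqrt{\log W}}$ is NP-hard to achieve for large $W$, already when $\Delta\le W$. For polynomial $\Delta$, the threshold therefore lies above every power of $\log W$ and below every power of $W$.

The second kind uses subtasks that send each participating robot to its own set of regions, as in the benchmarks of [5]. Here a plan made of separate round trips has ratio $O(\Delta)$, and we show that the exponent of $\Delta$ cannot be improved unless P = NP.

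Two special cases of the first problem are known to be much easier. With one robot it is, up to a constant factor, the group Steiner tree problem. That problem has polylogarithmic approximations [8], [9], and is hard to approximate within $\log^{2-\epsilon}M$ unless NP has quasi-polynomial Las Vegas algorithms [10]. With many robots but fixed meeting regions, tree embeddings give the ratio $O(\log W)$, as for the a priori traveling salesman problem [11]. Our lower bound shows that combining the two features rules out every polylogarithmic ratio. Choosing the meeting regions is also a higher-order form of metric labeling [12] and a case of parsimonious labeling [13], where the general guarantee is at least linear in $W$.

Our algorithm uses the tree embedding of [14], the rounding of [8], the idea of shared randomness from [12], and a grouping by subtree size related to height reduction [15]. The rounding of [8] follows one capacity vector, whereas here each robot has its own and teammates must agree. The new step is a single random process that respects all these vectors at once. Our lower bound starts from 3-coloring and uses permutations of the colors as in [16], [17], and replication along a tree in the spirit of [10]. The new step there is a factor-two gap that compounds over the levels of the tree.

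Section II states the problem and the results. Section III describes the algorithm, Section IV analyzes it, and Section V proves the lower bounds.

## II. Problem Formulation

Consider $N$ robots in a workspace given by a connected undirected graph $G$ on a set $\mathcal Q$ of $W\ge2$ regions. Edges have positive rational lengths, and $d_G$ denotes shortest-path distance. Several robots may occupy one region. Logarithms have base 2 unless indicated, and $[n]=\{1,\dots,n\}$.

**Definition II.1 (Transition systems).** Robot $i$ has an initial region $q_i^0$ and a rational cost coefficient $c_i>0$. In one step it either waits at zero cost or traverses an edge at $c_i$ times its length. The atomic proposition $\pi_i^r$ is true when robot $i$ is in region $r$. In the *product transition system* (PTS), all robots take a step simultaneously and their costs are added.

Write $\hat J$ for the cost of a finite path of the PTS. A *plan* $\tau=\tau^{\rm pre}[\tau^{\rm suf}]^\omega$ consists of a finite path $\tau^{\rm pre}$ from the initial state, followed by a closed path $\tau^{\rm suf}$ repeated forever. As in [5], its cost is

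$$J(\tau)=\beta\hat J(\tau^{\rm pre})+(1-\beta)\hat J(\tau^{\rm suf}).$$

We fix $\beta\in(0,1)$. Note that

$$J(\tau)\ge\beta(1-\beta)\big(\hat J(\tau^{\rm pre})+\hat J(\tau^{\rm suf})\big).\tag{1}$$

**Definition II.2 (Rendezvous task).** A *meeting* $e\in[M]$ has a nonempty team $T_e\subseteq[N]$ and a nonempty set $C_e\subseteq\mathcal Q$ of permitted regions. It defines the formula

$$\xi_e=\bigvee_{r\in C_e}\ \bigwedge_{i\in T_e}\pi_i^r .$$

A *rendezvous task* is an LTL formula $\phi$ that is implied by $\bigwedge_e\square\Diamond\xi_e$ and implies $\bigwedge_e\Diamond\xi_e$. We let $\Delta$ be the largest number of meetings whose teams contain the same robot.

The formula $\bigwedge_e\square\Diamond\xi_e$ is the intermittent connectivity task of [7, Eq. (1)]. The definition also covers mixtures of one-time and recurrent meetings, and sequencing requirements such as $\square\Diamond(\xi_1\wedge\Diamond(\xi_2\wedge\Diamond\xi_3))$. Teams of size one express individual surveillance duties.

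**Problem 1.** Given $G$, the robots, and the meetings of a rendezvous task $\phi$, find a plan $\tau\models\phi$ of minimum cost $J^*$.

We minimize over all plans, so $J^*$ does not depend on a choice of Büchi automaton. Restricting to the lassos of one product automaton, as in [5], can only raise the optimum.

### A. The Approximability of Problem 1

**Theorem II.3 (Approximation threshold).** *Fix $\beta\in(0,1)$.*

*(i) Algorithm 1 runs in expected time polynomial in the input size. It always returns a plan $\tau\models\phi$, and*

$$\mathbb E\,J(\tau)\le O\big(\beta^{-1}16^{\sqrt{\log W}}\log^2W\,\log(2\Delta)\big)\,J^* .$$

*(ii) There is an absolute constant $c>0$ with the following property. For every sufficiently large $W$, there is a tree with $W$ regions and unit edge lengths on which approximating $J^*$ within $2^{c\sqrt{\log W}}$ is NP-hard. This holds even if $\phi=\bigwedge_e\square\Diamond\xi_e$, $\Delta\le W$, all $c_i=1$, and all robots start in the same region.*

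Part (i) depends on each team gathering in one region, as the next result shows.

**Theorem II.4 (Split teams).** *In the same model, let $\phi=\bigwedge_{e=1}^M\square\Diamond\xi_e$, where now $\xi_e=\bigwedge_{i\in T_e}\bigvee_{r\in C_{e,i}}\pi_i^r$ for nonempty sets $C_{e,i}\subseteq\mathcal Q$. A plan of cost at most $(2\Delta/\beta)J^*$ can be found in polynomial time. For every $\epsilon\in(0,1)$, approximating $J^*$ within $M^{1-\epsilon}\ge\Delta^{1-\epsilon}$ is NP-hard, even if $W=2$ and every $C_{e,i}$ is a singleton.*

## III. Sampling-Based Control Synthesis

The algorithm selects an *assignment* $\mathbf r=(r_1,\dots,r_M)$ with $r_e\in C_e$, and then orders the meetings. It builds neither the PTS nor an automaton. Its sampling bias comes from a linear program.

> **Algorithm 1: Rendezvous synthesis**
>
> 1. Sample a tree $\mathcal T$ satisfying (2), and solve the linear program (3).
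> 2. Compute the candidate sets $K_e$ and the signatures $\sigma_e$ of Sections III-B and III-C.
> 3. While some meeting is unassigned, draw a fresh sample of live signatures. Assign every unassigned meeting $e$ to a region $r_e\in K_e$ whose signature $\sigma_e(r_e)$ is live, if there is one.
> 4. Return the plan $\tau(\mathbf r)$ of Section III-D.

### A. Relaxation on a Tree

By [14], one can sample in polynomial time a rooted weighted tree $\mathcal T$ with leaf set $\mathcal Q$ such that, for all $r,r'\in\mathcal Q$,

$$d_{\mathcal T}(r,r')\ge d_G(r,r'),\qquad \mathbb E\,d_{\mathcal T}(r,r')\le O(\log W)\,d_G(r,r').\tag{2}$$

We suppress nodes with only one child. For a node $v$, let $\mathcal Q_v$ be the set of leaves in its subtree. If $v$ is not the root, let $\lambda_v$ be the length of the edge above it.

Introduce variables $x_{e,r}\ge0$, with $x_{e,r}=0$ for $r\notin C_e$, and put $X_e(v)=\sum_{r\in\mathcal Q_v}x_{e,r}$. With $v$ ranging over the non-root nodes, solve

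$$\begin{aligned}
\min\ \ &\textstyle\sum_{i,v}c_i\lambda_v\,y_{i,v}\\
\text{s.t.}\ \ &\textstyle\sum_r x_{e,r}=1,\quad y_{i,v}\ge0,\\
&y_{i,v}\ge X_e(v)&&\text{if } i\in T_e,\ q_i^0\notin\mathcal Q_v,\\
&y_{i,v}\ge 1-X_e(v)&&\text{if } i\in T_e,\ q_i^0\in\mathcal Q_v .
\end{aligned}\tag{3}$$

The variable $y_{i,v}$ measures how much robot $i$ uses the edge above $v$. Fix an optimal solution.

### B. Candidate Regions

Set $h=\lceil\sqrt{\log W}\rceil$ and $B=2^h$, so that $B^h\ge W$. The *rank* of a node $v$ is $\lceil\log_B|\mathcal Q_v|\rceil\in\{0,\dots,h\}$. The nodes of rank zero are exactly the leaves.

A node is a *head* if it is the root or has smaller rank than its parent. Every leaf is a head, and every root-to-leaf path contains at most $h+1$ heads. Let $\mathrm{hd}(v)$ be the last head on the path from the root to $v$. It has the same rank as $v$.

For a meeting $e$, the nodes with $X_e(v)>1/2$ form a path from the root. Let $\rho_e$ be its last node. The *candidate set* $K_e\subseteq C_e$ consists of the leaves $r$ such that

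- (K1) $r\in\mathcal Q_{\rho_e}$;
- (K2) $x_{e,r}\ge1/(8W)$;
- (K3) $X_e(v)\ge X_e(\mathrm{hd}(v))/(8hB)$ for every node $v$ on the path from the root to $r$.

### C. Sampling the Meeting Regions

For each head $t$ with $\mathcal Q_t\cap K_e\ne\emptyset$, define $\kappa_e(t)=\lfloor\log_B(1/X_e(t))\rfloor$. Then

$$X_e(t)\le B^{-\kappa_e(t)}<B\,X_e(t).\tag{4}$$

Let $t_0,\dots,t_j=t$ be the heads on the path from the root to $t$. The *signature* of $e$ at $t$ is

$$\sigma_e(t)=\big(t;\ \kappa_e(t_0),\dots,\kappa_e(t_j)\big).$$

Its integer entries are nondecreasing and start at zero. Equal signatures of different meetings are identified. The signatures then form a tree, in which the parent of $(t_j;\kappa_0,\dots,\kappa_j)$ is $(t_{j-1};\kappa_0,\dots,\kappa_{j-1})$.

To draw a sample, toss one independent coin for each non-root signature $(t_j;\kappa_0,\dots,\kappa_j)$, with success probability $B^{-(\kappa_j-\kappa_{j-1})}$. A signature is *live* if all coins on its path from the root signature succeed. In particular,

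$$\mathbb P(\sigma_e(t)\text{ is live})=B^{-\kappa_e(t)}.\tag{5}$$

### D. Construction of the Plan

Given $\mathbf r$, sort the meetings by the position of $r_e$ in a preorder traversal of $\mathcal T$. The prefix of $\tau(\mathbf r)$ consists of the initial state alone.

The suffix holds the meetings in sorted order. For meeting $e$, the robots of $T_e$ follow shortest paths in $G$ to $r_e$ and wait until all have arrived, while the other robots wait. After the last meeting, every robot returns to its initial region along a shortest path and waits one step. Each $\xi_e$ is true somewhere in the suffix, so $\tau(\mathbf r)\models\phi$.

### E. Complexity Analysis

The tree has fewer than $2W$ nodes. Hence (3) has $O(W(M+N))$ variables and $O(WMN)$ constraints, and there are at most $2WM$ signatures. Each iteration of step 3 takes polynomial time. By Theorem IV.3 below, the expected number of iterations is $O(h\log(2M))$. The plan has $O(MW)$ steps.

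## IV. Convergence and Approximation Analysis

For a connected graph $\mathcal K$ whose vertices include $\mathcal Q$, let $\mathrm{St}_{\mathcal K,i}(\mathbf r)$ be the minimum length of a connected subgraph containing $q_i^0$ and all $r_e$ with $i\in T_e$. Define

$$\mathrm{St}_{\mathcal K}(\mathbf r)=\sum_i c_i\,\mathrm{St}_{\mathcal K,i}(\mathbf r),\qquad \mathrm{St}^*=\min_{\mathbf r}\mathrm{St}_G(\mathbf r).$$

We need two propositions, whose proofs are in the Appendix.

**Proposition IV.1 (Plans and Steiner trees).** *We have $J^*\ge\beta(1-\beta)\mathrm{St}^*$. Moreover, let $\mathcal T$ be any rooted tree whose vertices include $\mathcal Q$, with $d_{\mathcal T}\ge d_G$ on $\mathcal Q$. Then $J(\tau(\mathbf r))\le4(1-\beta)\mathrm{St}_{\mathcal T}(\mathbf r)$ for every assignment $\mathbf r$.*

**Proposition IV.2 (Candidates and signatures).** *(a) For every $e$, $\sum_{r\in K_e}x_{e,r}\ge1/4$. (b) Over all meetings together, at most $2^{2h+3}$ distinct signatures occur at any one head.*

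### A. Rate of Convergence

**Theorem IV.3 (Convergence rate).** *Each iteration of step 3 assigns any given unassigned meeting with probability at least $p=1/(4(h+1))$. Consequently, step 3 finishes within $n$ iterations with probability at least $1-M\exp(-pn)$.*

*Proof.* We apply the second moment method to a weighted count of live candidates. Fix $e$, let $\mu=\sum_{r\in K_e}x_{e,r}$, and define

$$Z=\sum_{r\in K_e}x_{e,r}\,B^{\kappa_e(r)}\,\mathbf 1[\sigma_e(r)\text{ is live}].$$

By (5), $\mathbb EZ=\mu$. For $r,r'\in K_e$, let $t(r,r')$ be the last head common to their paths from the root. Their signatures share exactly the coins on the path to $\sigma_e(t(r,r'))$. So both are live with probability $B^{-\kappa_e(r)-\kappa_e(r')+\kappa_e(t(r,r'))}$. Grouping the leaves $r'$ by $t(r,r')$ and using (4) gives

$$\begin{aligned}
\mathbb EZ^2&=\sum_{r,r'\in K_e}x_{e,r}x_{e,r'}B^{\kappa_e(t(r,r'))}\\
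&\le\sum_{r\in K_e}x_{e,r}\sum_{\text{heads }t:\ r\in\mathcal Q_t}X_e(t)B^{\kappa_e(t)}\le(h+1)\mu .
\end{aligned}$$

The Cauchy–Schwarz inequality and Proposition IV.2(a) yield $\mathbb P(Z>0)\ge\mu/(h+1)\ge p$. The second claim follows from the independence of the samples and a union bound over meetings. ∎

### B. Approximation Ratio

**Theorem IV.4 (Simultaneous rounding).** *Fix $\mathcal T$ and the solution of (3). For every robot $i$ and non-root node $v$, the probability that the edge above $v$ separates $q_i^0$ from some $r_e$ with $i\in T_e$ is at most $\alpha\,y_{i,v}$, where $\alpha=O(h^2\,16^h\log(2\Delta))$.*

*Proof.* We treat the edges above the robot's initial region deterministically, and all other edges by a union bound over signatures.

Suppose first that $q_i^0\in\mathcal Q_v$ and that $r_e\notin\mathcal Q_v$ for some meeting $e$ of robot $i$. Then $X_e(v)\le1/2$, since otherwise (K1) would give $r_e\in\mathcal Q_{\rho_e}\subseteq\mathcal Q_v$. Hence $y_{i,v}\ge1/2$ by (3). The probability in question is therefore at most $2y_{i,v}$.

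Suppose now that $q_i^0\notin\mathcal Q_v$, and let $t=\mathrm{hd}(v)$. If iteration $n$ assigns a meeting $e$ of robot $i$ to a leaf in $\mathcal Q_v$, then $\sigma_e(t)$ is live in that iteration. By (4), (K3) and (3),

$$B^{-\kappa_e(t)}<B\,X_e(t)\le8hB^2X_e(v)\le8hB^2y_{i,v}.$$

Regard the samples as an infinite independent sequence. Consider the signatures at $t$ whose probability of being live is at most $8hB^2y_{i,v}$, and let $A_n$ be the event that one of them is live in sample $n$. By Proposition IV.2(b),

$$\mathbb P(A_n)\le2^{2h+3}\cdot8hB^2y_{i,v}=64h\,16^h\,y_{i,v}.$$

Let $n_i$ be the iteration that assigns the last meeting of robot $i$, or zero if it has none. Separation requires $A_n$ for some $n\le n_i$. The event $\{n_i\ge n\}$ depends only on earlier samples, so it is independent of $A_n$. The probability of separation is thus at most

$$\sum_{n\ge1}\mathbb P(n_i\ge n)\,\mathbb P(A_n)\le\mathbb E[n_i]\cdot64h\,16^h\,y_{i,v}.$$

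Finally, Theorem IV.3 gives $\mathbb E[n_i]\le\sum_{n\ge0}\min\{1,\Delta\exp(-pn)\}=O(h\log(2\Delta))$. ∎

*Proof of Theorem II.3(i).* Feasibility and running time were shown in Section III.

On a tree, $\mathrm{St}_{\mathcal T,i}(\mathbf r)$ is the total length of the edges that separate $q_i^0$ from some $r_e$ with $i\in T_e$. So every assignment gives a feasible solution of (3) with value $\mathrm{St}_{\mathcal T}(\mathbf r)$. Let $\mathbf r^*$ attain $\mathrm{St}^*$, and let $\mathbf r$ be the computed assignment. Theorem IV.4 gives

$$\mathbb E[\mathrm{St}_{\mathcal T}(\mathbf r)\mid\mathcal T]\le\alpha\,\mathrm{St}_{\mathcal T}(\mathbf r^*).$$

Replace each edge of the optimal Steiner trees in $G$ by the corresponding path in $\mathcal T$. By (2), this shows that $\mathbb E\,\mathrm{St}_{\mathcal T}(\mathbf r^*)\le O(\log W)\mathrm{St}^*$. Proposition IV.1 now gives

$$\mathbb E\,J(\tau(\mathbf r))\le O(\alpha\log W)(1-\beta)\mathrm{St}^*\le O(\beta^{-1}\alpha\log W)J^* .$$

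Substituting $h\le\sqrt{\log W}+1$ completes the proof. ∎

**Remark IV.5 (Origin of the square root).** Rounding the masses to powers of $B$ loses a factor polynomial in $B$, and leaves $2^{O(\log W/\log B)}$ signatures per head. The two losses balance when $\log B$ is of order $\sqrt{\log W}$.

## V. Hardness of Approximation

We use the following result [16, Prop. 15], also stated in [17, Thm. 2.1]. There is a constant $\epsilon_0\in(0,1)$ for which it is NP-hard to distinguish two kinds of 5-regular graphs. A *yes-graph* is 3-colorable. In a *no-graph*, every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.

We first amplify this gap, then encode it in a problem about strings, and finally realize that problem with robots on a tree.

### A. Amplifying the Coloring Gap

Given sets $\mathcal N(g,a)$ and a set $S$ of pairs $(g,a)$, write $\mathcal N(S)=\bigcup_{(g,a)\in S}\mathcal N(g,a)$. Let $\mathrm{pr}\,S$ be the set of first coordinates of $S$. The next proposition is proved in the Appendix.

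**Proposition V.1 (Amplified gap).** *There are constants $\delta\in(0,1/14]$ and $D$ with the following property. Given a 5-regular graph with $m$ edges and an integer $\ell\ge1$, set*

$$k=6^\ell,\qquad\gamma=(7/5)^\ell,\qquad\Lambda=(1+\delta)^\ell .$$

*In time $m^{O(\ell)}$ one can construct a set $\mathcal E$ of size $m^\ell$, disjoint sets $\mathcal U,\mathcal A$ of size $k$, a set $\mathcal Y$, and subsets $\mathcal N(g,a)\subseteq\mathcal Y$ for $(g,a)\in\mathcal E\times\mathcal A$. Each $y\in\mathcal Y$ lies in at most $D^\ell$ of these subsets, and:*

*(a) For a yes-graph, there are maps $f_u:\mathcal E\to\mathcal A$, $u\in\mathcal U$, such that $u\mapsto f_u(g)$ is a bijection for each $g$, and $|\mathcal N(\{(g,f_u(g)):g\in\mathcal E\})|=\gamma|\mathcal E|$ for each $u$.*

*(b) For a no-graph, $|\mathcal N(S)|\ge\Lambda\gamma\,|\mathrm{pr}\,S|$ for every $S\subseteq\mathcal E\times\mathcal A$.*

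### B. A String Assignment Problem

An instance of *string assignment* has *items* and *monitors*. Each item has a nonempty list of strings in $[k]^H$ and must receive one of them. Each monitor $i$ has a set $E_i$ of items, a depth $l_i\in[H]$, and a weight $w_i>0$. It pays $w_i$ for each distinct initial segment of length $l_i$ among the strings given to $E_i$. Let $\mathrm{OPT}$ be the minimum total payment.

The idea of the construction is to use a board with $k$ rows and $k$ columns. There is one item confined to each row and one confined to each column. These $2k$ items can share $k$ cells by pairing up along a bijection. Monitors make such pairing affordable only for yes-graphs. Repeating this on $\ell$ levels turns the factor 2 into $2^\ell$.

Let $\ell\ge2$ and $H=2\ell$. Strings have the form $(u_1,a_1,\dots,u_\ell,a_\ell)$ with $u_j\in\mathcal U$ and $a_j\in\mathcal A$. Numbering each of $\mathcal U$ and $\mathcal A$ makes these strings elements of $[k]^H$.

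The items are all pairs $(\mathbf g,\mathbf s)\in\mathcal E^\ell\times(\mathcal U\cup\mathcal A)^\ell$. The list of $(\mathbf g,\mathbf s)$ consists of the strings with $s_j\in\{u_j,a_j\}$ for every $j$.

A *$j$-class* is the set of items with prescribed values of $(g_{j'})_{j'\ne j}$ and $s_1,\dots,s_{j-1}$. There are $P_j=|\mathcal E|^{\ell-1}(2k)^{j-1}$ such classes. We use two kinds of monitors.

- For each $\mathbf g$, a *full monitor* contains all items $(\mathbf g,\cdot)$. It has depth $2\ell$ and weight $(k|\mathcal E|)^{-\ell}$.
- For each $j\in[\ell]$, each $j$-class $\mathcal C$ and each $y\in\mathcal Y$, a *$j$-monitor* contains the items of $\mathcal C$ with $s_j\in\mathcal A$ and $y\in\mathcal N(g_j,s_j)$. It has depth $2j-1$ and weight $1/(\gamma k|\mathcal E|P_j)$.

**Theorem V.2 (Gap for string assignment).** *For a yes-graph, $\mathrm{OPT}\le\ell+1$. For a no-graph, $\mathrm{OPT}\ge\Lambda$.*

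*Proof.* We first express the payment of the $j$-monitors in terms of $\mathcal N$, and then apply the two parts of Proposition V.1.

Fix an assignment of strings. For a $j$-class $\mathcal C$ and $u\in\mathcal U$, consider the items of $\mathcal C$ that have $s_j\in\mathcal A$ and whose string has $u_j=u$. Let $S_{\mathcal C,u}$ be the set of their pairs $(g_j,s_j)$. The monitor indexed by $(j,\mathcal C,y)$ sees a string with $u_j=u$ exactly when $y\in\mathcal N(S_{\mathcal C,u})$. The total payment $L_j$ of the $j$-monitors therefore satisfies

$$L_j\ge\frac{1}{\gamma k|\mathcal E|P_j}\sum_{\mathcal C,u}|\mathcal N(S_{\mathcal C,u})|.\tag{6}$$

Equality holds if the first $2j-2$ symbols are constant on each $j$-class.

*Yes-graphs.* Give $(\mathbf g,\mathbf s)$ the string in its list that has $a_j=f_{u_j}(g_j)$ for all $j$. This string exists and is unique because $u\mapsto f_u(g_j)$ is a bijection.

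The pair $(u_j,a_j)$ depends only on $(g_j,s_j)$, so (6) holds with equality. Also, $S_{\mathcal C,u}=\{(g,f_u(g)):g\in\mathcal E\}$. Hence $L_j=1$ for every $j$. Each full monitor sees at most $k^\ell$ strings, so the full monitors together pay at most 1.

*No-graphs.* If $\sum_jL_j\ge\Lambda$ there is nothing to prove, so assume otherwise. Call an item *$j$-bad* if $s_j\in\mathcal U$ and $g_j\in\mathrm{pr}\,S_{\mathcal C,s_j}$, where $\mathcal C$ is its $j$-class. Call it *good* if it is not $j$-bad for any $j$.

For a uniformly random item, the $j$-class, $g_j$ and $s_j$ are independent and uniform. By Proposition V.1(b) and (6), the fraction of $j$-bad items is

$$\frac{1}{2k|\mathcal E|P_j}\sum_{\mathcal C,u}|\mathrm{pr}\,S_{\mathcal C,u}|\le\frac{L_j}{2\Lambda}.$$

So at least half of the $(2k|\mathcal E|)^\ell$ items are good.

We claim that distinct good items $(\mathbf g,\mathbf s)$ and $(\mathbf g,\mathbf s')$ receive distinct strings. Suppose they receive the same string, and let $j$ be the first index with $s_j\ne s'_j$. The two items lie in the same $j$-class $\mathcal C$. Both $s_j$ and $s'_j$ belong to $\{u_j,a_j\}$, so by symmetry we may assume $s_j=u_j$ and $s'_j=a_j$. The second item puts $(g_j,a_j)$ into $S_{\mathcal C,u_j}$. This makes the first item $j$-bad, a contradiction.

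The full monitors therefore pay at least $\frac12(2k|\mathcal E|)^\ell(k|\mathcal E|)^{-\ell}=2^{\ell-1}\ge\Lambda$. ∎

### C. Realization by Robots

A monitor pays at only one depth, whereas a robot pays for every edge it travels. We add auxiliary coordinates so that one depth dominates each robot's cost.

The workspace is the tree of all strings of length at most $H$ over $[k]\times[4k]$. An edge entering depth $l$ has length $(2k)^{H-l}$. All robots start at the root.

For each item $e$ and each $z\in[4k]^H$, create a meeting $(e,z)$. Its permitted regions are the leaves $((\omega_1,z_1),\dots,(\omega_H,z_H))$ with $\omega$ in the list of $e$.

For each monitor $i$ and each $z'\in[4k]^{H-l_i}$, create a robot $(i,z')$ with coefficient

$$c_{(i,z')}=w_i\,(2k)^{-(H-l_i)}(4k)^{-H}.\tag{7}$$

This robot belongs to the team of $(e,z)$ exactly when $e\in E_i$ and $z$ ends in $z'$.

**Proposition V.3 (Realization).** *The resulting instance satisfies $\mathrm{OPT}\le\mathrm{St}^*\le3\,\mathrm{OPT}$.*

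The proof is in the Appendix.

*Proof of Theorem II.3(ii).* Apply this construction to the instance of Theorem V.2. Every team is nonempty, since every item has a full monitor. We first enforce the restrictions in the theorem and then compute the gap.

Multiply all coefficients (7) by $\Theta_0=7^\ell(4k)^{2H}|\mathcal E|^\ell$. By the choice of weights, they become positive integers bounded by $2^{O(\ell^2)}$. Replace each robot by that many copies with coefficient 1 and the same team memberships. The net effect is to multiply $\mathrm{St}^*$ by $\Theta_0$.

Next, subdivide all edges into unit edges, which leaves $\mathrm{St}^*$ unchanged. The resulting tree depends only on $\ell$. Its number of regions $W_\ell$ satisfies

$$(4k^2)^H\le W_\ell\le2(4k^2)^H,$$

so $\log W_\ell=\Theta(\ell^2)$. A monitor contains at most $D^\ell(2k)^\ell$ items, which is at most $k^H$ once $k\ge2D$. For large $\ell$, it follows that $\Delta\le k^H(4k)^H\le W_\ell$.

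Now apply Proposition IV.1 with $\mathcal T=G$, together with Theorem V.2 and Proposition V.3. We obtain

$$\begin{aligned}
J^*&\le12(1-\beta)(\ell+1)\,\Theta_0&&\text{for yes-graphs},\\
J^*&\ge\beta(1-\beta)(1+\delta)^\ell\,\Theta_0&&\text{for no-graphs}.
\end{aligned}$$

The ratio of these bounds is $\beta(1+\delta)^\ell/(12(\ell+1))$.

Given $W$, take the largest $\ell$ with $W_\ell\le W$ and attach $W-W_\ell$ unused leaves to the root. Then $\ell=\Omega(\sqrt{\log W})$. The ratio therefore exceeds $2^{c\sqrt{\log W}}$ for an absolute constant $c>0$, once $W$ is large enough in terms of $\beta$. The construction takes time $m^{O(\ell^2)}$, which is polynomial for fixed $W$. ∎

**Corollary V.4 (Dependence on the input size).** *For every $\epsilon\in(0,1/2)$, no polynomial-time algorithm approximates Problem 1 within $2^{(\log n)^{1/2-\epsilon}}$ on inputs of size $n$, unless NP has quasi-polynomial-time algorithms.*

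*Proof.* Take $\ell=\lceil(\log m)^{1/\epsilon}\rceil$. The construction takes quasi-polynomial time, and $\log n=O(\ell^2\log m)=O(\ell^{2+\epsilon})$. Thus $(\log n)^{1/2-\epsilon}=o(\ell)$, while the gap is $2^{\Omega(\ell)}$. ∎

**Remark V.5 (Limits of biased sampling).** A plan for $\bigwedge_e\square\Diamond\xi_e$ can be checked in polynomial time, and a randomized planner can be repeated. So, unless NP = RP, no polynomial-time planner comes within $2^{c\sqrt{\log W}}$ of $J^*$ with inverse-polynomial probability on all the instances of Theorem II.3(ii). This holds for every efficiently computable sampling bias.

### D. Split Teams

*Proof of Theorem II.4.* For the upper bound, use the trivial prefix and treat the subtasks in turn in the suffix. Each robot $i\in T_e$ travels to its nearest region of $C_{e,i}$, waits for its teammates to reach theirs, and returns. Robot $i$ travels at most $2\Delta\max_{e:\,i\in T_e}d_G(q_i^0,C_{e,i})$. Every satisfying plan makes it travel at least this maximum, so (1) gives the ratio $2\Delta/\beta$.

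For the lower bound we use a standard graph-product amplification and two known facts about the chromatic number $\chi$ of an $n$-vertex graph. First, approximating $\chi$ within $n^{1-\epsilon'}$ is NP-hard for every $\epsilon'>0$ [19]. Second, there are nonnegative vertex weights of total at least $\chi/(1+\ln n)$ under which every independent set weighs at most 1. This is the dual form of the covering bound in [20].

Take a graph on $[n]$ without isolated vertices, and let $b=\lceil8/\epsilon\rceil$. The workspace consists of regions 0 and 1, joined by a unit edge. Create a robot $(j,g)$ for each $j\in[b]$ and each graph edge $g$, with coefficient 1 and initial region 0. Thus $N\le bn^2$.

Create a subtask for each $x\in[n]^b$, so that $M=n^b$. For every $j$ and every edge $g\ni x_j$, this subtask requires robot $(j,g)$ to be in region 0 if $x_j$ is the smaller end of $g$, and in region 1 otherwise. A set of subtasks can hold in one state exactly when it lies in a product of $b$ independent sets.

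Let $L\ge1$ be the minimum cost of a finite path from the initial state on which every subtask holds at some time. By (1), and by retracing such a path, $\beta(1-\beta)L\le J^*\le2L$.

Visiting one state for each product of color classes gives $L\le N\chi^b$. Conversely, a path of cost $L$ visits at most $L+1$ distinct states. Weight each subtask by the product of the weights of its coordinates. Each state then satisfies subtasks of total weight at most 1. Hence

$$\Big(\frac{\chi}{1+\ln n}\Big)^b\le L+1\le(N+1)\chi^b .$$

An $M^{1-\epsilon}$-approximation of $J^*$ thus determines $\chi$ within $O(n^{1-\epsilon+2/b}\log n)$. This is below $n^{1-\epsilon/2}$ for large $n$. ∎

## VI. Conclusion

For rendezvous tasks in a common undirected workspace, with free waiting, fixed $\beta\in(0,1)$ and $\Delta$ polynomial in $W$, the best polynomial-time approximation ratio is $2^{\Theta(\sqrt{\log W})}$ unless NP = RP. It is attained by a sampling-based algorithm whose ratio and convergence rate do not depend on the number of robots. Once a subtask may split its team, the best ratio becomes nearly linear in the number of subtasks.

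These bounds are asymptotic, and we have not evaluated the algorithm experimentally. Its guarantee does not cover the suffix-only cost $\beta=0$, directed workspaces, or collision avoidance.

## Appendix: Proofs of Propositions

### A. Proof of Proposition IV.1

In a satisfying plan, every $\xi_e$ holds at some state of the prefix or suffix. Let $r_e$ be the meeting region at one such state. The walk of robot $i$ through the prefix and one copy of the suffix connects $q_i^0$ to all its regions $r_e$. Hence $\hat J(\tau^{\rm pre})+\hat J(\tau^{\rm suf})\ge\mathrm{St}^*$, and (1) gives the first claim.

For the second claim, replace each leg of robot $i$ in $\tau(\mathbf r)$ by the path in $\mathcal T$ with the same ends. This does not shorten any leg, and it uses only the subtree measured by $\mathrm{St}_{\mathcal T,i}(\mathbf r)$.

The vertices below any edge form an interval of the preorder. So at most two legs between consecutive meetings cross that edge. The first and last legs add at most two more crossings. The suffix therefore costs at most $4\,\mathrm{St}_{\mathcal T}(\mathbf r)$, and the prefix costs nothing. ∎

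### B. Proof of Proposition IV.2

(a) The leaves satisfying (K1) have mass greater than $1/2$. Those violating (K2) have mass at most $1/8$.

For (K3), fix a head $t$ of rank $j\ge1$. Among the nodes $v$ with $\mathrm{hd}(v)=t$ that violate the inequality in (K3), consider the topmost ones. Their leaf sets are disjoint subsets of $\mathcal Q_t$. Each has more than $B^{j-1}$ elements, while $|\mathcal Q_t|\le B^j$. There are thus fewer than $B$ such nodes, and their total mass is at most $X_e(t)/(8h)$.

Each leaf lies below at most $h$ heads of positive rank, so the sum of $X_e(t)$ over these heads is at most $h$. A node of rank zero is its own head and cannot violate the inequality. So (K3) removes mass at most $1/8$, and mass at least $1/4$ remains.

(b) By (K2), every entry of a signature is at most $\log_B(8W)\le h+3$. A signature at the head $t_j$ is determined by the nondecreasing sequence $\kappa_1,\dots,\kappa_j$, where $j\le h$. There are at most $\binom{j+h+3}{j}\le2^{2h+3}$ such sequences. ∎

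### C. Proof of Proposition V.1

We first treat $\ell=1$. Let the graph be $(V,E)$, so that $|V|=2m/5$, and orient its edges arbitrarily.

There are constants $d\ge1$ and $\eta>0$ such that, for every $m$, one can construct in polynomial time an $m$-vertex graph of maximum degree at most $d$ with the following property. Every vertex set $F$ has at least $\eta\min\{|F|,m-|F|\}$ neighbors outside $F$. This follows from the bounded-degree edge expanders described in [18, Sec. 2]. Fix such an expander whose vertex set is $E$.

Let $\mathcal E=E$, let $\mathcal U$ be the set of permutations of $[3]$, and let $\mathcal A$ be the set of ordered pairs of distinct colors. Let $\mathcal Y$ be the disjoint union of $V\times[3]$ and $E$. For $g=(v,v')$ and $a=(b,b')$, define

$$\mathcal N(g,a)=\{(v,b),(v',b'),g\}\cup\{\text{expander neighbors of }g\}.$$

Each $y$ lies in at most $D=6(d+1)$ of these sets.

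Given a proper coloring $\psi$, put $f_u(g)=(u(\psi(v)),u(\psi(v')))$. For fixed $g$, this is a bijection from $\mathcal U$ to $\mathcal A$. For fixed $u$, the union in (a) consists of $E$ and one colored copy of each vertex. Its size is $7m/5$, which proves (a).

For (b), let $F=\mathrm{pr}\,S$ and $f=|F|$. Let $V_1$ and $V_2$ be the sets of vertices that occur in $\mathcal N(S)$ with at least one color and with at least two colors, respectively. By 5-regularity, $|V_1|\ge2f/5$. Hence

$$|\mathcal N(S)|\ge\tfrac75f+|V_2|+\eta\min\{f,m-f\}.$$

Give each vertex of $V_1$ one of its colors, and color the remaining vertices arbitrarily. Every edge of $F$ with no end in $V_2$ is properly colored. Therefore $f-5|V_2|\le(1-\epsilon_0)m$.

If $f\ge(1-\epsilon_0/2)m$, this gives $|V_2|\ge\epsilon_0f/10$. Otherwise $\min\{f,m-f\}\ge\epsilon_0f/2$. So (b) holds with $\delta=\frac57\min\{\epsilon_0/10,\ \eta\epsilon_0/2\}$.

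For general $\ell$, take the $\ell$-th Cartesian powers of the four sets, and define $\mathcal N(g,a)=\prod_{j=1}^\ell\mathcal N(g_j,a_j)$. The bound $D^\ell$ and part (a) follow coordinatewise.

To prove (b), for $0\le j\le\ell$ define

$$S_j=\bigcup_{(g,a)\in S}\mathcal N(g_1,a_1)\times\dots\times\mathcal N(g_j,a_j)\times\{(g_{j+1},\dots,g_\ell)\}.$$

Then $S_0=\mathrm{pr}\,S$ and $S_\ell=\mathcal N(S)$. Fix $j\ge1$ and values $y_1,\dots,y_{j-1},g_{j+1},\dots,g_\ell$. Consider the elements of $S$ that have these last coordinates and satisfy $y_{j'}\in\mathcal N(g_{j'},a_{j'})$ for all $j'<j$. Let $S'$ be the set of their pairs $(g_j,a_j)$.

Over the fixed values, the fiber of $S_{j-1}$ is $\mathrm{pr}\,S'$ and the fiber of $S_j$ is $\mathcal N(S')$. Applying the case $\ell=1$ to each fiber and summing gives $|S_j|\ge\frac75(1+\delta)|S_{j-1}|$. Multiplying over $j$ proves (b). ∎

### D. Proof of Proposition V.3

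An assignment of meeting regions specifies one string assignment for each $z\in[4k]^H$. Let $n_i(z)$ be the number of initial segments for which monitor $i$ pays in that string assignment.

Different values of $(z_1,\dots,z_{l_i})$ lead to different nodes at depth $l_i$. So the Steiner tree of robot $(i,z')$ contains $\sum_{z\text{ ending in }z'}n_i(z)$ edges entering that depth, each of length $(2k)^{H-l_i}$. By (7),

$$\mathrm{St}_G(\mathbf r)\ge(4k)^{-H}\sum_z\sum_iw_i\,n_i(z)\ge\mathrm{OPT}.$$

Conversely, use one optimal string assignment for every $z$, and let $n_i$ be the count of monitor $i$ in it. At depth $l\le l_i$, the Steiner tree of robot $(i,z')$ has at most $n_i(4k)^l$ nodes. At depth $l>l_i$, it has at most $n_ik^{l-l_i}(4k)^{l_i}$ nodes. In both cases, its edges entering depth $l$ have total length at most

$$2^{-|l-l_i|}\,n_i\,(4k)^{l_i}(2k)^{H-l_i}.$$

The factors $2^{-|l-l_i|}$ sum to at most 3. Multiplying by (7) and by the number $(4k)^{H-l_i}$ of robots created for monitor $i$ gives at most $3w_in_i$. Summing over the monitors yields $\mathrm{St}^*\le3\,\mathrm{OPT}$. ∎
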